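# Three Laws for the Critical Dataset Size: When Sampling Noise Collapses Unsupervised RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

A model rewarded for agreeing with its own majority vote can end up giving one answer to every problem. In a solvable model of this collapse, Ding (2026) used a linearization to predict a critical number of training problems $N_c\simeq\ln(1/\delta)/(\lambda^2G)$ for uncertain initial models, and no collapse at any size for confident ones. We determine the threshold for the nonlinear, sampled algorithm at every initial confidence, in the limit of small step size $\eta$. For uncertain models we obtain the limiting probability of collapse in closed form. It fixes the seed $\delta$ and the additive constant in the predicted law, and it adds a missing term $-\frac14\ln\ln(1/\delta)$. At the edge of the uncertain range the transition is not sharp: the probability of collapse converges to the explosion probability of a cubic diffusion, and $N_c\asymp B/(\eta\lambda^4)$ for batch size $B$ and shared coupling $\lambda$. Confident models also collapse, at $\ln N_c\sim B\Delta/(\eta\lambda^2)$ with an explicit barrier $\Delta$. The results allow a protective, prediction-aligned coupling. They cover every group size $K\ge3$ for REINFORCE and the group-mean baseline, and $K=3,4$ for GRPO.

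## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) samples several answers to a problem and reinforces those that match a reference (Shao et al., 2024). When no reference is available, the majority among the model's own samples can take its place (Zuo et al., 2025). Such training can collapse, so that the model agrees with itself perfectly and ignores the problem (Shafayat et al., 2025). He et al. (2026) observed this failure on large training sets but not on small ones.

Ding (2026) explained the dependence on size with a model of $N$ binary problems that share a parameter with strength $\lambda$. A single problem sharpens with drift $F$, which peaks at a logit $z^\star$. If the problems start at logits $\pm a$ with $a<z^\star$, a common shift grows until sharpening carries them past $z^\star$. Requiring a seed $\delta$ to grow to order one gives

$$N_c\simeq\frac{\ln(1/\delta)}{\lambda^2G},\qquad G=\ln\frac{F(z^\star)}{F(a)}.\tag{1}$$

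This argument is linear, and it treats sampling noise by order of magnitude. It does not show that a large shift ends in collapse, and it gives no probability for that event. For $a>z^\star$ it predicts that no training set is large enough to cause collapse.

**This paper.** We analyze the stochastic algorithm itself in the same model. Our contributions are:

- **The probability of collapse for uncertain models.** For $a<z^\star$ it is asymptotic to an explicit Gaussian tail. This proves (1) to leading order and determines $\lambda^2GN_c$ up to rounding and $o(1)$. The error in (1) is unbounded.
- **A critical law at the edge.** For $a=z^\star$, where (1) is infinite, $N_c$ has order $B/(\eta\lambda^4)$. We identify the whole transition curve.
- **Collapse of confident models.** For $a>z^\star$ the critical size is finite, and we find its exact exponential rate. The prediction of no collapse at any $N$ therefore fails for sampled training.
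- **Protective coupling.** All three laws hold in Ding's kernel model, where they depend on $N$ through a single ratio of rates.

Section 3 collects the facts about one problem, and Section 4 states and explains the theorem. Section 5 compares it with published simulations, and Section 6 discusses its scope. Appendix A contains the proofs.

## 2 Related Work

**Label-free RL and sharpening.** Huang et al. (2025) and He et al. (2026) describe self-training as a sharpening of the initial policy. Hwang and Hwang (2026) find how much exploration keeps a single problem from concentrating on one answer. Their thresholds are in the exploration coefficient of an expected-gradient flow, whereas ours are in the number of problems.

**Coupling through shared parameters.** The closest work is Ding (2026). The model, the unstable window, the factor $G$, the order of the seed and the kernel form all come from that paper. Li et al. (2026) study how sharing across prompts affects the exploitation of a faulty verifier. Zhu et al. (2026) give one-step transfer results for self-rewarding models. We know of no earlier proof of a dataset-size threshold for majority-vote training.

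**Small noise near instabilities.** Each regime builds on a classical idea. Noise near an unstable point acts as a Gaussian initial condition (see Bakhtin, 2008). Berglund and Gentz (2002) analyze noisy slow passage through a supercritical pitchfork, and our scales at the edge match the limit of their weak-noise regime. Giacomin and Merle (2015) obtain exploding cubic diffusions near degenerate unstable points, and Ritchie et al. (2019) study temporary overshoots of a fold. Exponential escape times go back to Freidlin and Wentzell (2012); Azizian et al. (2025) treat SGD in fixed dimension. Here the pitchfork is subcritical and is crossed toward stability, the shift feeds back on the slow variable, and the dimension grows. We handle the dimension with summary statistics, in the spirit of Ben Arous et al. (2022).

## 3 The Single-Problem Drift

**Policy and update.** A problem with logit $z$ answers $+$ with probability $p=1/(1+e^{-z})$ and $-$ with probability $q=1-p$. The learner draws $K$ answers and rewards those equal to the majority, breaking ties at random. If the majority is $+$ and has $k$ votes, the gradient estimate $\hat g(z)$ is

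$$\frac{kq}{K}\ \text{(REINFORCE)},\qquad \frac{k(K-k)}{K^2}\ \text{(group-mean baseline)},\qquad \frac{\sqrt{k(K-k)}}{K}\ \text{(GRPO)}.$$

If the majority is $-$ with $k$ votes, the sign is reversed and $q$ is replaced by $p$. We call a rule *admissible* if it is one of the first two with $K\ge3$, or GRPO with $K\in\{3,4\}$.

Put $F(z)=\mathbb E\hat g(z)$ and $S(z)=\mathbb E\hat g(z)^2$. Both are polynomials in $p$, so their $z$-derivatives are bounded. The function $F$ is odd, $S$ is even, and $|\hat g|\le1$. For REINFORCE with $K=3$, $F=pq(p-q)$ and $S=\frac73p^2q^2$.

**The response to a finite push.** Suppose half the problems sit at $x+y$ and half at $x-y$. The mean drifts of the shift $x$ and the confidence $y$ are

$$A(x,y)=\tfrac12[F(y+x)-F(y-x)],\qquad H(x,y)=\tfrac12[F(y+x)+F(y-x)].$$

The linear theory uses only the slope of $A$ at $x=0$. We need its sign everywhere.

**Lemma 1 (Shape of the drift).** *For an admissible rule the following hold.*

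1. *$F>0$ on $(0,\infty)$. As $z\to\infty$, $F=f_0e^{-z}+O(e^{-2z})$ with $f_0>0$, and $S=O(e^{-z})$.*
2. *The function $\ell=F'/F$ satisfies $\ell'<0<\ell''$ on $(0,\infty)$ and has a unique zero $z^\star$.*
3. *There is a continuous function $b(y)\in[0,y)$ on $(0,\infty)$, vanishing exactly for $y\le z^\star$, such that $A(x,y)<0$ for $0<x<b(y)$ and $A(x,y)>0$ for $x>b(y)$.*

Write $F^\star=F(z^\star)$. By the lemma, the constants

$$k_\star=-F^\star F''(z^\star),\qquad c_\star=\tfrac16F'''(z^\star),\qquad \kappa=\Big(\frac{k_\star}{4\pi c_\star^2}\Big)^{1/4}$$

are positive. For $K=3$ all three estimators have $z^\star=\ln(2+\sqrt3)$ and $\kappa=(27/(4\pi))^{1/4}\approx1.211$.

## 4 Collective Theory with Sampling Noise

### 4.1 The many-problem model

Let $N$ be even, and let $\chi_1,\dots,\chi_N\in\{\pm1\}$ sum to zero. Following Ding (2026), set

$$z_i=u_i+\lambda v+\mu\chi_iv',\qquad u_i(0)=\chi_ia,\quad v(0)=v'(0)=0.$$

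The minimal model has $\mu=0$, and $\mu>0$ adds the prediction-aligned coupling. Each SGD step draws $B$ independent uniform indices $I_1,\dots,I_B$, with an independent estimate $\hat g_l$ at each logit $z_{I_l}$. The logits then change by

$$z_i\leftarrow z_i+\frac\eta B\sum_{l=1}^B\big(\mathbf 1[I_l=i]+\lambda^2+\mu^2\chi_i\chi_{I_l}\big)\hat g_l.\tag{2}$$

The rate of the shared mode, the rate of sharpening, their ratio and the noise level are

$$\gamma=\eta\Big(\lambda^2+\frac1N\Big),\quad \tau=\eta\Big(\mu^2+\frac1N\Big),\quad L=\frac\gamma\tau=\frac{1+\lambda^2N}{1+\mu^2N},\quad \epsilon=\frac{\eta\lambda^2}{B}.$$

Training lasts $n_T=\lfloor T/\tau\rfloor$ steps. For $\mu=0$ this is about $TB/\eta$ epochs, whatever the value of $N$.

Write $\langle\cdot\rangle$ for the average over problems. At the end of training, let $\Phi=|\langle\operatorname{sign}z_i\rangle|$, and let $\Psi$ be the fraction of problems with $\operatorname{sign}z_i\ne\chi_i$. As in Ding (2026), *collapse* is the event $\Phi>\frac12$.

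### 4.2 Three laws for the critical size

Each regime is governed by one quantity.

**The seed.** For $a<z^\star$, let $G=\ln[F^\star/F(a)]$ and

$$\delta^2=\frac{\epsilon\,S(a)}{2F'(a)}.$$

**The edge curve.** For $\omega\in(0,\infty]$, let $\mathcal P(\omega)$ be the probability that the solution of

$$dU_r=\Big(U_r^3-\frac{r}{\omega}U_r\Big)dr+dW_r,\qquad U_0=0,\tag{3}$$

explodes in finite time, where $W$ is a standard Brownian motion. Set $\mathcal P(0)=0$.

**The barrier.** Let

$$\mathcal M(\theta;x,y)=\tfrac12\big[\mathbb Ee^{\theta\hat g(x+y)}+\mathbb Ee^{\theta\hat g(x-y)}\big].$$

For $0<x<b(y)$, let $\theta(x,y)$ be the unique positive root of $\mathcal M=1$. Define

$$\Delta(y)=\int_0^{b(y)}\theta(x,y)\,dx,\qquad \Delta_{\min}(a)=\min_{y\ge a}\Delta(y).$$

For $a>z^\star$ the minimum exists and is positive (Appendix A.6).

**Theorem 1 (Collapse at every confidence).** *Fix an admissible rule, $a>0$, $\lambda>0$ and $B\ge1$. There is a finite $T_0$, depending only on $a$ and the rule, such that the following holds for each $T>T_0$. Let $\eta\to0$, and let $N$ and $\mu\in[0,\lambda]$ depend on $\eta$ in any way.*

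*(a) If $a<z^\star$, then, with $Z$ standard normal,*

$$\boxed{\ \Pr[\text{collapse}]=\Pr\big[\,\delta|Z|\,e^{LG}>\kappa L^{-1/4}\,\big]+o(1).\ }\tag{4}$$

*(b) If $a=z^\star$ and $\epsilon L\,S(z^\star)c_\star/k_\star\to\omega\in[0,\infty]$, then $\Pr[\text{collapse}]\to\mathcal P(\omega)$. Moreover, $0<\mathcal P(\omega)<1$ for $0<\omega<\infty$, and $\mathcal P(\infty)=1$.*

*(c) If $a>z^\star$, then $\Pr[\text{collapse}]$ tends to $0$ when $\limsup\epsilon\ln L<\Delta_{\min}(a)$, and to $1$ when $\liminf\epsilon\ln L>\Delta_{\min}(a)$.*

*In every case the outcome is all or nothing: $\min(\Psi,1-\Phi)\to0$ in probability.*

In (a), $T_0=\int_a^{z^\star}dz/F(z)$ is the time needed to leave the unstable window. In (b), $T_0=0$.

**Corollary 1 (Critical size).** *Let $\mu=0$, and let $N_c$ be the smallest even $N$ with $\Pr[\text{collapse}]\ge\frac12$. Let $\zeta\approx0.6745$ be the median of $|Z|$. For $a<z^\star$, up to rounding to an even integer,*

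$$N_c=\frac1{\lambda^2G}\Big[\ln\frac1\delta-\frac14\ln\ln\frac1\delta+\ln\frac{\kappa G^{1/4}}\zeta-G+o(1)\Big].\tag{5}$$

*In the other two regimes,*

$$N_c\asymp\frac{B}{\eta\lambda^4}\quad(a=z^\star),\qquad \ln N_c\sim\frac{B\,\Delta_{\min}(a)}{\eta\lambda^2}\quad(a>z^\star).$$

*Proof.* Here $L=1+\lambda^2N$. The error in (4) is uniform in $N$, because the sequence $N(\eta)$ is arbitrary. The main term increases with $L$ and equals $\frac12$ when

$$LG+\tfrac14\ln L=\ln\frac{\kappa}{\zeta\delta}.\tag{6}$$

Expanding the solution gives (5). For the other two claims, apply (b) and (c) to the sequences $N_c$ and $N_c-2$. In (b), every limit point $\omega$ satisfies $\mathcal P(\omega)=\frac12$, so it is neither $0$ nor $\infty$. ∎

### 4.3 Why the three regimes differ

This subsection gives intuition only.

**Uncertain models.** Early noise creates a shift $\delta Z$, which has grown by the factor $e^{LG}$ when the confidence reaches $z^\star$. The shift does not have to reach order one. Near $z^\star$ its linear growth stalls for about $\sqrt L/\gamma$ steps, and during that time the destabilizing term $c_\star x^3$ acts. A shift of order $L^{-1/4}$ therefore already runs away. This produces the $\ln\ln$ term in (5).

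**The edge.** There is no linear growth at $a=z^\star$. Noise brings the shift to order $\epsilon^{1/4}$, where the cubic term takes over. Meanwhile sharpening builds up a restoring force. The two effects balance when $\epsilon L$ has order one, which gives (3).

**Confident models.** The balanced state is stable, but its basin ends at $|x|=b(y)$. The shared mode gets a number of attempts to leave that is proportional to $L$. Each succeeds with probability about $e^{-\Delta/\epsilon}$, so enough data produces an escape.

For the main case of Ding (2026), the lowest barrier is the initial one.

**Proposition 1 (The barrier for $K=3$).** *For $K=3$ and $a>z^\star$, all three estimators have $\Delta_{\min}(a)=\Delta(a)$ and $\cosh b(a)=\cosh a-2/\cosh a$. Let $\psi(z)=p^2q$. For the group-mean baseline ($g_0=2/9$) and GRPO ($g_0=\sqrt2/3$),*

$$\Delta(a)=\frac1{g_0}\int_0^{b(a)}\ln\frac{\psi(a-x)+\psi(-a-x)}{\psi(x+a)+\psi(x-a)}\,dx.$$

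### 4.4 The protective coupling

For $0<\mu<\lambda$, the ratio $L$ increases with $N$ toward $\lambda^2/\mu^2$. By Theorem 1, collapse has vanishing probability for all $N$ at once if this limit stays sufficiently far below the threshold for $L$. For any fixed $c>0$, the following conditions suffice:

- for uncertain models, $G\lambda^2/\mu^2\le(1-c)\ln(1/\delta)$;
- at the edge, $\mu^2/\eta\to\infty$;
- for confident models, $\mu^2\ge e^{-(\Delta_{\min}(a)-c)/\epsilon}$.

An exponentially weak generalization of sharpening is thus enough to protect a confident model.

## 5 Comparison with Simulations of the Solvable Model

We ran no new simulations. We evaluate our formulas, with no fitted constant, at the settings reported by Ding (2026), all with $K=3$ and $a=0.5$.

**Sampled training.** The runs use REINFORCE with $\eta=4$ and $B=32$. They reshuffle the data each epoch and take finite steps, so they lie outside the hypotheses of Theorem 1. Equation (6) is nevertheless within 14% of the reported sizes.

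| $\lambda$ | 0.035 | 0.1 | 0.28 |
|---|---|---|---|
| reported $N_c$ | 5750 | 536 | 60 |
| equation (6) | 6540 | 608 | 54 |

**Noise-free training.** For the mean-field equations with a deterministic initial shift $\delta$, the same proof gives the threshold (6) with $\zeta$ replaced by $1$ (end of Appendix A.4). The table lists the critical values of $\lambda^2NG$.

| $\delta$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| reported | 3.60 | 5.83 | 8.07 | 12.59 |
| equation (1) | 4.61 | 6.91 | 9.21 | 13.82 |
| equation (6), $\zeta=1$ | 3.75 | 5.95 | 8.18 | 12.68 |

The error of (1) grows as $\delta$ decreases, while the error of (6) shrinks.

## 6 Discussion

**Why confidence only delays collapse.** More data gives the shared mode more time before sharpening ends. An uncertain model spends that time amplifying one early fluctuation, and a confident model spends it waiting for a rare one. Linear stability accounts only for the first mechanism.

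**Practical implications.** Within the model, the value of reducing noise depends on confidence. The critical size grows logarithmically in $B/\eta$ for uncertain models, linearly at the edge, and exponentially for confident models.

**Limitations.** The theorem is asymptotic in the step size at fixed $\lambda$ and $B$, and it gives no rate of convergence. The horizon $T$ can be arbitrarily large but is fixed. We assume binary answers, a balanced population with one initial confidence, and batches drawn with replacement. We do not prove the extensions in Ding (2026) to heterogeneous confidence, many answers, Adam, or GRPO with $K\ge5$. We make no claim about networks whose kernel changes during training.

**Conclusion.** In the minimal model the critical dataset size is finite at every initial confidence. The edge of the unstable window separates logarithmic from exponential growth of that size in the inverse noise level.

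## Appendix A Derivations

Constants $c,C>0$ may depend on the rule and on $a,\lambda,B,T$, but not on $\eta,N,\mu$. Constants that multiply a power of the small parameter $\rho$ do not depend on $\rho$. We write $\mathbb E_n$ for expectation given the first $n$ steps, and "whp" for "with probability $1-o(1)$". The slow and fast times are $s_n=n\tau$ and $t_n=n\gamma=Ls_n$. Note that $\tau\le\gamma\asymp\eta$.

Fix $\iota\in(0,\frac14)$. A run *fully collapses* if $\Phi\ge1-\iota$, and it *survives* if $\Psi\le\iota$. Since $\Phi\le2\Psi$, survival excludes collapse. In each regime we prove lower bounds for these two events that add up to one in the limit. This also gives the last claim of Theorem 1.

We use two standard tools.

- **Maximal inequality.** Suppose $f_n\ge0$ and $\mathbb E_nf_{n+1}\le f_n+d_n$ between two stopping times, with deterministic $d_n\ge0$. Then the conditional probability that $f$ reaches a level $h$ is at most $(f_{\rm start}+\sum d_n)/h$.
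- **Martingale central limit theorem** (Ethier and Kurtz, 1986, Theorem 7.1.4). Consider martingales started at zero whose jumps are bounded by constants tending to zero. If their predictable variations converge in probability to a continuous deterministic function, they converge weakly to the continuous Gaussian martingale with that variance.

### A.1 Shape of the drift: proof of Lemma 1

Write $F=pq\,\Gamma(z)$, and let

$$\Gamma_j=2\Pr[\mathrm{Bin}(2j-1,p)\ge j]-1=\mathbb E\operatorname{sign}(\mathrm{Bin}(2j,p)-j).$$

Then $d\Gamma_j/dp=2j\binom{2j-1}{j}(pq)^{j-1}$. Summing over the vote count gives $\Gamma$ for each rule.

- For the group-mean baseline, $\Gamma=\frac{K-1}K\Gamma_j$ with $j=\lfloor(K-1)/2\rfloor$.
- For GRPO with $K=3,4$, $\Gamma$ is a positive multiple of $\Gamma_1$.
- For REINFORCE with $K=2j+1$, $\Gamma=\Gamma_j$.
- For REINFORCE with $K=2j\ge4$, $\Gamma=\Gamma_j-\frac12\binom{2j-1}j(pq)^{j-1}(p-q)$. Its $p$-derivative is $\binom{2j-1}j(pq)^{j-2}\big(\frac{j-1}2+pq\big)$.

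In each case $\Gamma$ is odd and strictly increasing in $z$. Part 1 follows, using also that $S$ is a polynomial in $p$ that vanishes at $p=1$.

For part 2, put $t=\tanh(z/2)$, so that $4pq=1-t^2$, and let $h=-\Gamma''/\Gamma'$. In the first three cases $h=jt$. In the last,

$$h=jt-\frac{t}{1+d-dt^2},\qquad d=\frac1{2j-2}.$$

The subtracted term has nonnegative Taylor coefficients, and its slope at $t=1$ is $1+2d\le j$. So $h$ is always concave and nondecreasing in $t\in[0,1]$, and hence also in $z\ge0$. Since $h(0)=0$, we have $zh'\le h$.

The function $\phi=\Gamma'/\Gamma>0$ satisfies

$$\phi'=-\phi(h+\phi)<0,\qquad \phi''=\phi\,[h^2+3h\phi+2\phi^2-h'].$$

If $h^2\ge h'$, then $\phi''>0$. Otherwise $zh^2<zh'\le h$, so $zh<1$. In that case $\Gamma'(z)\ge\Gamma'(0)/e$ and $\Gamma(z)\le z\Gamma'(0)$. Hence $3h\phi\ge3h/(ez)\ge h'$, and again $\phi''>0$. Part 2 follows because $\ell=\phi-\tanh(z/2)$, which runs from $+\infty$ to $-1$.

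For part 3, clearly $A>0$ when $x\ge y$. For $0<x<y$, $A$ has the sign of $\ln F(y+x)-\ln F(y-x)$. This function of $x$ vanishes at $0$ with slope $2\ell(y)$ and tends to $\infty$ as $x\to y$. Its second derivative is $\ell'(y+x)-\ell'(y-x)>0$. Its quotient by $x$ is therefore strictly increasing from $2\ell(y)$ to $\infty$, and it is jointly continuous in $(x,y)$. This gives $b$ and its continuity. ∎

### A.2 Reduction to two coordinates

Let $x=\langle z_i\rangle$, $y=\langle\chi_iz_i\rangle$, $e_i=z_i-x-\chi_iy$ and $D=\langle e_i^2\rangle$. By (2),

$$x_{n+1}-x_n=\frac\gamma B\sum_l\hat g_l,\qquad y_{n+1}-y_n=\frac\tau B\sum_l\chi_{I_l}\hat g_l.$$

In particular $|y_n-a|\le T$. The $e_i$ sum to zero within each sign class, so Taylor's formula gives

$$\langle f(z_i)\rangle=\tfrac12[f(x+y)+f(x-y)]+O(D\sup|f''|).\tag{7}$$

In the same way $\langle\chi_iF(z_i)\rangle=H(x,y)+O(D)$. Define $Y_n=a+\tau\sum_{k<n}H(x_k,y_k)$.

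**Lemma 2.** *Whp, for all $n\le n_T$,*

$$D_n\le\eta^{0.9},\qquad|y_n-Y_n|\le\eta^{0.1}(\sqrt\eta+s_n).\tag{8}$$

*Proof.* The vector $e$ is the projection of $z$ orthogonal to $\mathbf 1$ and $\chi$. This projection removes the $\lambda$ and $\mu$ terms of (2), so $\|e_{n+1}-e_n\|_2\le\eta$. Since $F$ is Lipschitz and $e$ is centered in each class,

$$\mathbb E_nD_{n+1}\le D_n+\frac{2\eta}N\langle e_iF(z_i)\rangle+\frac{\eta^2}N\le(1+C\tau)D_n+\tau\eta.$$

Thus $(1+C\tau)^{-n}(D_n+\eta)$ is a supermartingale, and $\max_nD_n=O_P(\eta)$.

Given the first bound in (8), $y_n-Y_n$ is $O(\eta^{0.9}s_n)$ plus a martingale with increments at most $2\tau$. By Doob's inequality, that martingale is uniformly $O_P(\eta^{5/8})$ for $s_n\le\eta^{1/4}$ and $O_P(\eta^{1/2})$ for $s_n\le T$. This gives the second bound. ∎

From now on all processes are stopped if (8) fails, which changes probabilities by $o(1)$. Let

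$$m(x,y)=A(x,y)/x=F'(y)+\tfrac16F'''(y)x^2+O(x^4),\qquad m_n=m(x_n,y_n).$$

The function $m$ is smooth and bounded. By (7),

$$x_{n+1}=(1+\gamma m_n)x_n+\xi_{n+1}+O(\gamma\eta^{0.9}).\tag{9}$$

Here $\mathbb E_n\xi_{n+1}=0$, $|\xi_{n+1}|\le2\gamma$, and $\mathbb E_n\xi_{n+1}^2=\frac{\gamma^2}B[S(y_n)+O(x_n^2)+o(1)]$.

We use two observations repeatedly. First, $Y_n$ increases as long as $|x_n|<y_n$, because $H>0$ there. Second, if $|x|\le y-c$ at the end of training, then $\Psi\le D/c^2\to0$ and the run survives.

**Small $L$.** Gronwall's and Doob's inequalities applied to (9) give $\max_n|x_n|=O_P(\sqrt\eta\,e^{CL})$. Hence the run survives whp if $L\le c_0\ln(1/\eta)$ with $c_0$ small. This agrees with all three parts of Theorem 1; for (a), take $c_0G<\frac12$. Passing to subsequences, we may now assume

$$L\ge c_0\ln(1/\eta),\qquad\text{so that }N\to\infty\text{ and }\gamma/B\sim\epsilon.$$

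### A.3 A shift beyond the barrier causes collapse

**Lemma 3.** *Let $T'<T$, and let $\mathcal K$ be a compact subset of $\{(x,y):y>0,\ |x|>b(y)\}$. The probability that $(x_n,y_n)$ enters $\mathcal K$ by slow time $T'$ and the run does not fully collapse tends to zero.*

*Proof.* A step changes $u_i$ with probability at most $B/N$, and by at most $\eta$. So $(1+C\tau)^{-n}\langle\cosh2u_i\rangle$ is a supermartingale. Also $|z_i-x-u_i|\le|\langle u\rangle|+|\mu v'|\le T$. Hence, outside an event of probability $C/Q$,

$$\langle\cosh2(z_i-x)\rangle\le Q\quad\text{throughout training}.\tag{10}$$

Fix $Q$ and stop if (10) fails. Choose $M$ large in terms of $Q$, $\iota$ and $\mathcal K$. By symmetry, assume $x>0$ at the first entry into $\mathcal K$.

By Lemma 1 and compactness, there is $d>0$ with the following property. For every possible entry point $(x,y)$, we have $A(x',y')\ge d$ whenever $x-d\le x'\le M+1$ and $|y'-y|\le d$. During a fast time $2M/d$, the coordinate $y$ moves by $O(1/L)$. Over the same time the accumulated noise and error in (9) are uniformly $o(1)$ whp. So $x$ reaches $M$ whp, within slow time $o(1)$.

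It remains to show that $x$ stays large, however large $N$ is. By Lemma 1 there is $\theta_0\in(0,1)$ with

$$F(z)-\theta_0S(z)\ge ce^{-z}-Ce^{-2z}\qquad\text{for all real }z.$$

When $x\ge M-1$, Jensen's inequality and (10) give $\langle F-\theta_0S\rangle\ge ce^{-x}-2CQe^{-2x}\ge0$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that $\mathbb E_ne^{-\theta_0\hat g_l}\le1$. Thus $\exp(-\theta_0Bx_n/\gamma)$ is a supermartingale while $x_n\ge M-1$, and $x$ falls below $M-1$ with probability at most $e^{-\theta_0B/\gamma}$.

Otherwise the final fraction of problems with $z_i\le0$ is at most $\langle e^{-2z_i}\rangle\le2Qe^{2-2M}\le\iota/2$. Let $Q\to\infty$. ∎

### A.4 Uncertain models: proof of Theorem 1(a)

Fix a small $\rho>0$. Let $n_1$ be the first $n$ with $|x_n|\ge\rho$ or $Y_n\ge z^\star+\rho$. Before $n_1$ we have $H(x_n,y_n)=F(Y_n)+O(\rho^2)$. Therefore $s_{n_1}\le T_0+O(\rho)<T$.

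**Step 1: the seed.** Put $\Pi_n=\prod_{k<n}(1+\gamma m_k)$ and $R_n=x_n/\Pi_n$. Equation (9) gives

$$R_n=\sum_{k<n}\Pi_{k+1}^{-1}\big[\xi_{k+1}+O(\gamma\eta^{0.9})\big].$$

The factor $\Pi_{k+1}$ is known at time $k$, so the noise part is a martingale even though $\Pi$ contains the nonlinearity.

We have $m_k\ge c$ during an initial slow-time interval of fixed length, and $m_k\ge-C\rho$ for all $k<n_1$. For small $\rho$ this implies $\Pi_n\ge e^{ct_n}$ for $n\le n_1$. The error terms therefore sum to $O(\eta^{0.9})=o(\delta)$. By Doob's inequality, the martingale's fluctuation between fast time $t$ and step $n_1$ has a maximum with second moment at most $C\eta e^{-2ct}$.

On bounded fast-time intervals, $x_n=O_P(\sqrt\eta)$, $y_n\to a$ and $\Pi_n=e^{F'(a)t_n}+o_P(1)$. The predictable variation at fast time $t$ is thus asymptotic to $\epsilon S(a)\int_0^te^{-2F'(a)t'}dt'$. Apply the central limit theorem and then let $t\to\infty$. With $R=R_{n_1}$, we get

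$$R/\delta\Rightarrow Z.$$

Since $Z\ne0$ almost surely, there is $t_0=t_0(\rho)$ such that, with probability at least $1-\rho$ for small $\eta$,

$$|x_n|\le\eta^{0.4}\ \ (t_n\le t_0),\qquad|R_n/R-1|\le\rho\ \ (t_0\le t_n\le t_{n_1}).\tag{11}$$

Suppose first that $L/\ln(1/\eta)\to\infty$. From $|R|e^{ct_{n_1}}\le2\rho$ we get $t_{n_1}=O_P(\ln(1/\eta))$, so $s_{n_1}\to0$ in probability. Whp, $|x_{n_1}|\ge\rho$ and $y_{n_1}=a+o(1)$. Lemma 3 gives full collapse whp, in agreement with (4).

We may therefore assume $L\asymp\ln(1/\eta)$. We work on the event (11).

**Step 2: integrating the nonlinearity.** The function

$$\Xi(x,y)=\frac{m(x,y)-\ell(y)H(x,y)}{x^2}$$

is smooth for $y>0$, because its numerator is even in $x$ and vanishes at $x=0$. Also $\Xi(0,z^\star)=c_\star$. By (8),

$$\ln F(Y_{k+1})-\ln F(Y_k)=\tau\ell(y_k)H(x_k,y_k)+O(\tau\eta^{0.1}).$$

Since $L\eta^{0.1}\to0$, summing gives

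$$\ln\Pi_n=L\ln\frac{F(Y_n)}{F(a)}+J_n+o(1),\qquad J_n=\gamma\sum_{k<n}\Xi(x_k,y_k)x_k^2.$$

Consequently, for $t_0\le t_n\le t_{n_1}$,

$$x_n^2e^{-2J_n}=(1+O(\rho))\,R^2e^{2LG}\,\big(F(Y_n)/F^\star\big)^{2L}.\tag{12}$$

Let $n_0$ be the first $n$ with $Y_n\ge z^\star-\rho$, or $n_1$ if that comes earlier. For $k<n_0$ we have $m_k\ge c\rho$. By (11), $|x_k|\le C\rho\,e^{-c\rho(t_{n_0}-t_k)}$ once $t_k\ge t_0$. Summing the squares gives $J_n=O(\rho)$ for $n\le n_0$.

For $n_0\le k<n_1$ we have $\Xi(x_k,y_k)=c_\star(1+O(\rho))$ and $Y_{k+1}-Y_k=\tau F^\star(1+O(\rho))$. Hence

$$e^{-2J_{k+1}}-e^{-2J_k}=-(1+O(\rho))\frac{2c_\star L}{F^\star}\,x_k^2e^{-2J_k}\,(Y_{k+1}-Y_k).$$

Insert (12) and sum. Because $L\tau\to0$, the Riemann sum has relative error $o(1)$. For $n_0<n\le n_1$ we obtain

$$e^{-2J_n}=1+O(\rho)-(1+O(\rho))\,\Theta\,I(Y_n),\qquad\Theta=\frac{R^2e^{2LG}\sqrt L}{\kappa^2},\tag{13}$$

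where

$$I(Y)=\sqrt{\frac{L|\ell'(z^\star)|}\pi}\int_{Y_{n_0}}^Y\Big(\frac{F(z)}{F^\star}\Big)^{2L}dz.$$

Here we used $k_\star=(F^\star)^2|\ell'(z^\star)|$. By Laplace's method, $I\le1+o(1)$ and $I(z^\star+L^{-1/4})\to1$.

**Step 3: the outcome.** Let $C_1$ be a sufficiently large constant.

Suppose $\Theta>1+C_1\rho$. The left side of (13) is positive, so $Y_{n_1}<z^\star+L^{-1/4}$. Hence $|x_{n_1}|\ge\rho$ while $y_{n_1}\le z^\star+o(1)$. Since $b$ is continuous and vanishes up to $z^\star$, Lemma 3 gives full collapse, outside an event of probability $o(1)$.

Suppose $\Theta<1-C_1\rho$. Then $e^{-2J_n}\ge\rho$ up to $n_1$, and (12) gives $x_{n_1}^2\le C/(\rho\sqrt L)\to0$. Hence $Y_{n_1}\ge z^\star+\rho$. Choose $\rho'\in(0,z^\star/2)$ such that $m\le0$ for $|x|\le\rho'$ and $z^\star+\rho/2\le y\le a+T$. After $n_1$, and until $|x_n|\ge\rho'$, the sequence $Y_n$ keeps increasing and

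$$\mathbb E_nx_{n+1}^2\le x_n^2+C\gamma\eta^{0.9}.$$

The added terms total $O(L\eta^{0.9})\to0$. By the maximal inequality, $|x_n|<\rho'$ to the end whp, and the run survives.

Finally, $\Theta$ is a deterministic multiple of $(R/\delta)^2$. The distribution function of $|R|/\delta$ converges uniformly to that of $|Z|$, and $\ln|Z|$ has a bounded density. So full collapse has probability at least $\Pr[\delta|Z|e^{LG}>\kappa L^{-1/4}]-O(\rho)-o(1)$, and survival has the complementary lower bound. Let $\rho\to0$. ∎

**The noise-free case.** Consider $dx/ds=LA$ and $dy/ds=H$, with $y(0)=a$, $x(0)=\delta\to0$ and $L\to\infty$. Then $x=\delta\exp(L\int m\,ds)$ exactly, and Steps 2 and 3 apply with $R=\delta$, $Y=y$ and integrals in place of sums. The flow collapses if $\liminf\Theta>1$ and survives if $\limsup\Theta<1$.

### A.5 The edge: proof of Theorem 1(b)

Fix a small $\rho>0$. As long as $s_n\le\rho$ and $|x|$ has not exceeded $\rho$, (8) gives $y_n-z^\star=F^\star s_n(1+O(\rho))+O(\eta^{0.6})$. Therefore

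$$m_n=c_\star x_n^2(1+O(\rho))-k_\star s_n(1+O(\rho))+O(\eta^{0.6}).\tag{14}$$

**Step 1: the scaling limit.** Put $\omega_\eta=\epsilon LS(z^\star)c_\star/k_\star$, $\alpha_\eta=\min(1,\omega_\eta)$ and $\beta_\eta=\min(1,1/\omega_\eta)$. Let $\alpha$ and $\beta$ be the limits of the last two. Choose the units

$$x_\circ=(\epsilon S(z^\star)/c_\star)^{1/4},\qquad s_\circ=\beta_\eta c_\star x_\circ^2/k_\star,$$

so that $Ls_\circ c_\star x_\circ^2=\alpha_\eta$. Let $U^\eta_r=x_n/x_\circ$ at time $r=s_n/s_\circ$.

Fix $M$ and $r_1$. Up to time $r_1$, and until $|U^\eta|$ reaches $M$, (14) holds with arbitrarily small $\rho$. Then (9) becomes

$$U_r^\eta=\int_0^r\alpha\big[(U^\eta_{r'})^3-\beta r'U^\eta_{r'}\big]dr'+W_r^\eta+o(1).$$

The martingale $W^\eta$ has jumps $o(1)$ and predictable variation $\alpha r+o(1)$. Continue it past the exit time with independent signs of the same variance. The central limit theorem gives $W^\eta\Rightarrow\sqrt\alpha\,W$.

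By Skorokhod's representation and Gronwall's inequality, $U^\eta$ converges uniformly, up to these stopping times, to the solution of

$$dU=\alpha(U^3-\beta rU)\,dr+\sqrt\alpha\,dW,\qquad U_0=0.$$

If $\omega=0$, then $U\equiv0$. Otherwise the time change $r\mapsto\alpha r$ gives (3). In both cases $U$ explodes with probability $\mathcal P(\omega)$.

**Step 2: explosion implies collapse.** Let $\omega>0$, and take $M$ large in terms of $r_1$. Suppose $|U^\eta|$ reaches $M$ by time $r_1$, say with $x>0$. Follow the run while $\sqrt M\,x_\circ\le x_n\le\rho$ and $r\le r_1+1$.

In this phase, (9) and (14) give $\mathbb E_n(x_{n+1}-x_n)\ge\frac12\gamma c_\star x_n^3$. Hence

$$\mathbb E_nx_{n+1}^{-2}-x_n^{-2}\le-c_\star\gamma+C\gamma^2x_n^{-4}\le-\tfrac12c_\star\gamma.$$

By optional stopping, the lower boundary is hit with conditional probability at most $1/M$. The expected duration in fast time is at most $2/(c_\star M^2x_\circ^2)$, which is $2/(\alpha_\eta M^2)$ units of $r$.

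So with conditional probability $1-O(1/M)$, $x$ reaches $\rho$ while $y=z^\star+o(1)$, and Lemma 3 applies. Let $M\to\infty$ and then $r_1\to\infty$. The probability of full collapse has lower limit at least $\mathcal P(\omega)$.

For $\omega=\infty$, Feller's test (Karatzas and Shreve, 1991, Section 5.5.C) gives almost sure explosion, because $\int_0^\infty e^{-u^4/2}\int_0^ue^{v^4/2}\,dv\,du<\infty$. That case is complete. Assume now $\omega<\infty$, so that $\beta>0$, $s_\circ\asymp\sqrt\eta$ and $L\eta=O(1)$.

**Step 3: a path that does not explode returns to a safe region.** Fix $r_0\ge1$. We claim that, almost surely on the event of no explosion, $U_r^2<\beta r/3$ for some $r\ge r_0$. This is clear if $\alpha=0$.

Let $\alpha>0$, and fix the Brownian increments after $r_0$. Suppose two solutions $U'>U$ exist for all $r\ge r_0$ and stay at or above $\sqrt{\beta r/3}$. Their difference $E=U'-U$ satisfies

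$$dE/dr=\alpha E\,(E^2+3UE+3U^2-\beta r)\ge\alpha E^3.$$

Then $E$ blows up in finite time, a contradiction. By symmetry, at most two values of $U_{r_0}$ can violate the claim.

By Girsanov's theorem, applied on each event $\{\sup_{r\le r_0}|U_r|<M\}$, the law of $U_{r_0}$ has no finite atoms. Since $U_{r_0}$ is independent of the later increments, the claim follows.

**Step 4: the safe region leads to survival.** Suppose the run has $c_\star x_n^2\le k_\star s_n/3$ at some time $r\in[r_0,r_1]$, before $|U^\eta|$ reaches $M$. By Steps 1 and 3, the lower limit of the probability of this event is at least $1-\mathcal P(\omega)$, up to an error that vanishes for large $r_1$ and $M$.

From the first such time, follow the run until

$$c_\star x_n^2\ge\tfrac12k_\star\min(s_n,\rho'),$$

where $\rho'$ is small relative to $\rho$. Constants may now depend on $\rho$, $\rho'$ and $\omega$. In this phase $m_n\le-cs_n$. For $s_n\le\rho$ this follows from (14). For $s_n>\rho$ it holds because $y_n\ge z^\star+c\rho$ and $x_n^2=O(\rho')$.

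Fix an integer $j\ge2$. By (9), Young's inequality and $s_n\ge c\sqrt\eta$,

$$\begin{aligned}\mathbb E_nx_{n+1}^{2j}-x_n^{2j}&\le\gamma\big[-2jcs_nx_n^{2j}+C_j\big(\eta^{0.9}|x_n|^{2j-1}+\eta x_n^{2j-2}+\eta^{2j-1}\big)\big]\\&\le C_j\gamma\,\eta^js_n^{1-j}.\end{aligned}$$

Apply the maximal inequality to $f_n=(x_n^2/\min(s_n,\rho'))^j$, whose denominator is nondecreasing. The added terms total at most

$$C_jL\eta^j\int_{r_0s_\circ}^\infty s^{1-2j}ds\le C_j(L\eta)\,r_0^{2-2j}.$$

So the phase ends before $n_T$ with conditional probability at most $(2/3)^j+C_jr_0^{2-2j}$, and otherwise the run survives. Let $r_0\to\infty$ and then $j\to\infty$. The probability of survival has lower limit at least $1-\mathcal P(\omega)$, which proves the convergence in (b).

Finally, let $0<\omega<\infty$. By Girsanov's theorem, $|U|$ exceeds any given $M$ before time $1$ with positive probability. It also stays below $1$ up to any given $r_0$ with positive probability. The conditional bounds in Steps 2 and 4 then give $0<\mathcal P(\omega)<1$. ∎

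### A.6 Confident models: proof of Theorem 1(c)

**The barrier.** The function $\theta\mapsto(\mathcal M(\theta;x,y)-1)/\theta$ is smooth, has positive derivative, and equals $A(x,y)$ at $\theta=0$. It tends to $\pm\infty$ as $\theta\to\pm\infty$, because $\hat g$ takes both signs.

Its unique zero extends $\theta(x,y)$ to a smooth function on $\mathbb R^2$. This function is odd in $x$, and its sign is opposite to that of $A$. Moreover, $\mathcal M<1$ strictly between $0$ and $\theta(x,y)$, and $\mathcal M>1$ above $\theta^+=\max(\theta,0)$. Thus $\Delta(y)=\int_0^y\theta^+(x,y)\,dx$ is continuous, and it is positive for $y>z^\star$.

For large $y$ and $y/2\le x\le y-1$, Lemma 1 gives $A\le-ce^{x-y}$ and $S(y\pm x)\le Ce^{x-y}$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ then gives $\theta(x,y)\ge c$. Hence $\Delta(y)\to\infty$, and $\Delta_{\min}(a)=\Delta(y_1)$ for some $y_1\ge a$. Set

$$h_0=\tfrac12\min_{[a/2,\,2y_1+2]}F,\qquad T_0=\frac{y_1-a}{h_0},\qquad\bar\epsilon=\frac\gamma B\sim\epsilon.$$

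By (7), (8) and independence within a batch, uniformly for bounded $\vartheta$,

$$\mathbb E_n\exp\big(\vartheta(x_{n+1}-x_n)/\bar\epsilon\big)=\mathcal M(\vartheta;x_n,y_n)^B+o(1).\tag{15}$$

**Survival below the threshold.** Let $V(x,y)=\int_0^x\theta(x',y)\,dx'$, which is smooth and even in $x$. For small $\rho>0$, put

$$f_n=\exp\big((1-\rho)V(x_n,y_n)/\bar\epsilon\big),$$

and stop when $|x_n|\ge b(y_n)-\rho$. Until then $Y_n$ increases, so $a-o(1)\le y_n\le a+T$. At the stopping time, $V\ge\Delta_{\min}(a)-C\rho$.

The increment of $V$ is $\theta(x_n,y_n)(x_{n+1}-x_n)+O(\gamma^2+\tau)$, and $(\gamma^2+\tau)/\bar\epsilon\to0$. So (15) gives

$$\mathbb E_nf_{n+1}=f_n\big[\mathcal M\big((1-\rho)\theta(x_n,y_n);x_n,y_n\big)^B+o(1)\big].$$

For $\rho\le|x_n|\le b(y_n)-\rho$ and small $\eta$, the bracket is below $1$ by compactness. For $|x_n|<\rho$ we simply have $f_{n+1}\le e^{C\rho/\bar\epsilon}$. By the maximal inequality, the probability of stopping by $n_T$ is at most

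$$\big(1+n_Te^{C\rho/\bar\epsilon}\big)\,e^{-(\Delta_{\min}(a)-C\rho)/\bar\epsilon}.$$

Recall that $n_T\le TL/\gamma$. If $\limsup\epsilon\ln L<\Delta_{\min}(a)$, this bound tends to zero for small $\rho$. Since $b(y)<y$, the run survives whp.

**Collapse above the threshold.** Let $n_2$ be the first $n$ with $|x_n|\ge y_n$. By Lemma 3 it suffices to show that, for some $T'<T$, we have $s_{n_2}\le T'$ whp.

Before $n_2$, $H\ge h_0$ as long as $y_n\le y_1+1$. So unless $n_2$ comes first, $Y_n$ reaches $y_1$ by slow time $T_0+o(1)$. For any fixed $\rho'\in(0,T-T_0)$, we then have $|y_n-y_1|\le\rho'$ during the next $\lfloor\rho'/(2\tau)\rfloor$ steps. Call these steps the *window*.

Put $\varphi(x)=\theta^+(x,y_1)+\rho$, which is locally Lipschitz, and $\tilde V(x)=\int_0^x\varphi$. By compactness we can choose $\rho'$ and $d>0$ such that

$$\mathcal M(\varphi(x);x,y)\ge1+2d\qquad\text{for }|x|\le y_1+1,\ |y-y_1|\le\rho'.$$

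Define

$$f_n=e^{\tilde V(x_n)/\bar\epsilon}+e^{\tilde V(-x_n)/\bar\epsilon}\ge1.$$

Apply (15) to each term, using $\mathcal M(-\vartheta;x,y)=\mathcal M(\vartheta;-x,y)$ for the second. In the window and before $n_2$, this gives $\mathbb E_nf_{n+1}\ge(1+d)f_n\ge f_n+d$. In the window, up to and including $n_2$,

$$f_n\le f_{\max}=2\exp\big([\Delta(y_1)+\rho(y_1+1)]/\bar\epsilon\big).$$

By optional stopping, the expected number of steps in the window before $n_2$ is at most $f_{\max}/d$. By Markov's inequality, the window ends before $n_2$ with probability $O(\tau f_{\max})=O(f_{\max}/L)$. If $\liminf\epsilon\ln L>\Delta(y_1)$, this tends to zero for small $\rho$. This completes the proof of Theorem 1. ∎

### A.7 Groups of three: proof of Proposition 1

For $K=3$, $F$ is a positive multiple of $-(pq)'$, and $pq=1/(2+2\cosh z)$. So $A$ is a negative multiple of

$$\partial_x\,\frac{1+\cosh x\cosh y}{(\cosh x+\cosh y)^2}.$$

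For $x>0$ this vanishes exactly when $\cosh x=\cosh y-2/\cosh y$.

For the group-mean baseline and GRPO, $\hat g(z)=\pm g_0$ with probability $3\psi(\pm z)$, and $\hat g(z)=0$ otherwise. Solving $\mathcal M=1$ shows that $e^{g_0\theta}$ is the ratio of the downward to the upward probability. This gives the integral formula.

It remains to show that $\Delta$ is nondecreasing on $(z^\star,\infty)$. For $\theta>0$, write

$$\mathbb Ee^{\theta\hat g(z)}=1+\theta F(z)+\theta^2\,\mathbb E[\hat g^2w(\theta\hat g)],\qquad w(u)=\frac{e^u-1-u}{u^2},$$

where $w$ is positive and increasing. For each outcome of the vote, the value of $\hat g$ is nonincreasing in $z$. Its square times its probability is a nonnegative multiple of $p^3q^2$, $p^2q^3$, $p^2q$ or $pq^2$. Each of these decreases for $z\ge z^\star$, where $q<\frac13$, and so does $F$. Hence $\mathbb Ee^{\theta\hat g(z)}$ is nonincreasing on $[z^\star,\infty)$.

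Now let $x>0$, $y>z^\star$ and $d>0$. Replacing $(x,y)$ by $(x+d,y+d)$ fixes $x-y$ and increases $x+y$, so it cannot increase $\mathcal M(\theta;x,y)$ for $\theta>0$. Therefore $\theta^+(x+d,y+d)\ge\theta^+(x,y)$. Integrating over $x>0$ gives $\Delta(y+d)\ge\Delta(y)$. ∎
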